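# Characterizing Time-Aware Fairness in Data Sharing: Harmonic Means and Hyperbolic Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) formulated eight incentives for rewarding parties who share data at different times, and gave two schemes that satisfy them. Both schemes discount the value created by a coalition according to its slowest member, so one late party can remove most of the reward of its punctual partners. We ask how much of this loss the incentives require. We determine all schemes that satisfy the eight incentives, are additive, ignore useless parties, and return the Shapley value when nobody is late. The classification has two sharp consequences. First, the discount factor of a coalition must lie between the minimum and the **harmonic mean** of its members' discount factors, and both ends are attained. The existing rule is therefore the harshest possible, and a power mean can replace it exactly when its order is at most $-1$. Second, a coalition can be discounted by its *average* joining time exactly when the discount function is a strictly decreasing mixture of **hyperbolic** functions $1/(1+\gamma t)$. In particular, exponential discounting of the average time is impossible. Both impossibility results hold even if the incentives are required only for duals of submodular valuations.

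## 1 Introduction

In *collaborative machine learning*, a mediator pools the data of several parties and rewards each one according to its contribution, usually through the Shapley value [7, 17, 18]. Chen et al. [3] added joining times to this model. Their incentives F1–F8 combine fairness and individual rationality with the demand that joining earlier should pay. To satisfy them, they multiply the Harsanyi dividend of each coalition by the smallest discount factor among its members, following Manuel and Martín [14].

In this work, we examine that minimum. Suppose that ten hospitals are all needed to train a model. Nine join immediately, and the tenth joins at a time whose discount factor is $1/8$. All ten then receive one eighth of their Shapley value, exactly as if all had been late. The nine punctual hospitals gain nothing by being punctual. Chen et al. also observe in their experiments that a delay by one party lowers the rewards of the others. **Must a coalition be charged for its slowest member? Could it be charged for its average member instead?**

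Our answer is that **averaging is possible up to the harmonic mean of the discount factors, and no further**. In the example, the hospitals can keep $10/17$ of the value instead of $1/8$, and no scheme in the class we study lets them keep more.

There are two difficulties. The first is that the incentives quantify over all valuations and all numbers of parties, and dividends can be negative. A generous discount factor in one collaboration can therefore produce a negative reward in another. In Sec. 5, we turn these constraints into a moment problem and solve it. The second is that the existing proof works by showing that the discounted valuation remains superadditive. Under the harmonic mean, it need not even remain monotone (Sec. 7). We instead write each reward as an expected marginal contribution to a random coalition. Sec. 6 uses this representation to obtain the harmonic bound, the admissible power means, and the admissible discounts of the average joining time. All proofs are in App. B.

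## 2 Related Work

**Time Consideration in Cooperative Games.** The closest work is [3], which proves that two schemes satisfy F1–F8 and does not study which other schemes do. Ge et al. [6] and Aziz et al. [1] study online payments that depend on the order of arrival. Lim [13] studies payment paths under which no player defers entry. These models do not discount dividends by joining times.

**Weighted Values.** Owen [15] observed that a larger weight can lower a player's weighted Shapley value [11]. Haeringer [8] restores monotonicity with a non-additive value. Manuel and Martín [14] restore it by giving up efficiency, and they characterize their minimum rule axiomatically. Kolesárová [12] asks which functions can replace the minimum in the Möbius formula for the Choquet integral. Her requirement is monotonicity of the aggregate, whereas ours concern individual rewards.

The *formula* for our harmonic scheme is classical. Apart from singleton terms, it is a marginal contribution to the weighted potential of Hart and Mas-Colell [9], and its sampling form comes from [11, 16]. Our contribution is that it satisfies F1–F8 and is the upper extreme among such schemes.

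**Representation Theorems.** Dubey, Neyman and Weber [5] represent semivalues by probability measures on $[0,1]$. Our use of a moment problem follows their idea, with a random decreasing sequence in place of a random number. Calvo and Santos [2] study related asymmetric values defined by balanced contributions. It is also known that hyperbolic discounting arises from mixing exponential discounts [19]. In our setting, that mixture is forced by the incentives. To our knowledge, Theorems 5.2, 6.1, 6.4 and 6.6 are new.

## 3 Problem Formulation

A *collaboration* $(N,v,\mathbf t)$ consists of a finite set $N$ of parties from an infinite universe, a valuation $v:2^N\to\mathbb R$ with $v_\emptyset=0$, and joining times $t_i\in\mathbb Z_{\ge0}$. Time is counted from the opening of the collaboration. As in [3], every valuation is non-negative, monotone and superadditive. A *reward scheme* assigns rewards $(r_i)_{i\in N}$ to every collaboration.

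We write $C+i$ for $C\cup\{i\}$ and $v_i$ for $v_{\{i\}}$. The *synergy* of $i$ with $C\subseteq N\setminus\{i\}$ is
$$\sigma_i(C)\triangleq v_{C+i}-v_C-v_i\ \ge 0 .$$
Party $i$ is *useless* if $v_{C+i}=v_C$ for all such $C$.

For $S\ne\emptyset$, let $u_S$ be the valuation equal to $1$ on supersets of $S$ and $0$ elsewhere. The *dividends* $d_S$ of $v$ are defined by $v=\sum_S d_Su_S$. Two subclasses of valuations will matter:

- **Dual valuations** have the form $v_C=v'(N)-v'(N\setminus C)$ with $v'$ monotone and submodular. Equivalently, they are non-negative and supermodular. The conditional information gain used in [3] is an example.
- **Coverage valuations** have $d_S\ge0$ for all $S$. They are the duals of weighted coverage functions, with $d_S$ the weight of the items held by exactly the parties in $S$.

## 4 Incentives in Time-Aware Data Sharing

The following incentives are those of [3]. In F3, F4 and F6, the parties $i,j$ are distinct. In F7 and F8, $r_i'$ is the reward of $i$ after $t_i$ alone is replaced by some $t_i'<t_i$.

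- **F1 Non-negativity.** $r_i\ge0$.
- **F2 Individual Rationality.** $r_i\ge v_i$.
- **F3 Equal-Time Symmetry.** If $t_i=t_j$ and $v_{C+i}=v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
- **F4 Equal-Time Desirability.** If $t_i=t_j$ and $v_{C+i}\ge v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$, strictly for some $C$, then $r_i>r_j$.
- **F5 Uselessness.** If $i$ is useless, then $r_i=0$.
- **F6 Necessity.** If $v_C=0$ whenever $\{i,j\}\not\subseteq C$, then $r_i=r_j$.
- **F7 Time-based Monotonicity.** $r_i'\ge r_i$.
- **F8 Time-based Strict Monotonicity.** If $\sigma_i(C)>0$ for some $C\subseteq\{j:t_j<t_i\}$, then $r_i'>r_i$.

A scheme is **fair** if it satisfies F1–F8 in every collaboration. It is **dual-fair** if it satisfies them whenever $v$ is a dual valuation, which is a weaker requirement.

We call a scheme **regular** if it keeps three properties of the Shapley value.

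- **R1 Additivity.** The rewards for $v+\tilde v$ are the sums of the rewards for $v$ and for $\tilde v$.

  *Justification.* Valuing two tasks jointly or separately should give the same rewards [7].

- **R2 Irrelevance of Useless Parties** [4]. Deleting a useless party does not change the other rewards.

  *Justification.* Otherwise, submitting an empty dataset at a well-chosen time would move the rewards.

- **R3 Shapley Value at Time Zero.** If all $t_i=0$, then $r_i=\sum_{S\ni i}d_S/|S|$.

**Remark 4.1 (Choice of Clock).** In [3], the earliest party always has time $0$. A regular scheme defined only for such time vectors extends to all time vectors by adding a useless party at time $0$. The extension preserves F1–F8 and R1–R3, so the classification is the same under either convention.

## 5 Discount Rules in Time-Aware Data Sharing

Let $\mathbf t_S$ be the multiset of joining times in $S$. A *discount rule* is a real function $\delta$ on multisets of at least two times, with $\delta(0,\dots,0)=1$. It defines the regular scheme
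$$r_i=v_i+\sum_{S\ni i,\ |S|\ge2}\frac{d_S}{|S|}\,\delta(\mathbf t_S). \tag{1}$$
We call $\delta$ fair or dual-fair when this scheme is. No generality is lost by considering such rules.

**Proposition 5.1.** *Every regular dual-fair scheme has the form (1) for a unique discount rule. This also holds for schemes defined only on dual valuations.*

**Theorem 5.2 (Classification).** *A discount rule $\delta$ is fair if and only if*
$$\delta(\mathbf t_S)=|S|\;\mathbb E\Big[X_0^{-1}\prod_{j\in S}X_{t_j}\Big] \tag{2}$$
*for a random sequence $1\ge X_0\ge X_1\ge\dots\ge0$ such that $X_0$ is uniform on $[0,1]$ and $\mathbb P(X_t>X_{t+1})>0$ for every $t$. The law of $X$ is unique. The rewards are*
$$r_i=v_i+\mathbb E\Big[\frac{X_{t_i}}{X_0}\,\sigma_i(R\setminus\{i\})\Big], \tag{3}$$
*where, given $X$, the coalition $R$ contains each party $j$ independently with probability $X_{t_j}$.*

Thus, **choosing a regular fair scheme amounts to choosing a random curve of participation probabilities that decays with the joining time**. The constant curve $X_t=X_0$ gives the Shapley value, which fails only F8.

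A *discount curve* is a strictly decreasing function $\lambda:\mathbb Z_{\ge0}\to(0,1]$ with $\lambda(0)=1$. We write $\lambda_j\triangleq\lambda(t_j)$.

**Remark 5.3 (The Existing Schemes).** The time-aware data valuation of [3] is the *minimum rule* $\delta(\mathbf t_S)=\min_{j\in S}\lambda_j$ with $\lambda(t)=e^{-\gamma t}$. Their reward cumulation pays out $d_S$ in each interval $\tau\ge\max_{j\in S}t_j$, with weight $w^{(\tau)}$. It is therefore also the minimum rule, with $\lambda(t)=\sum_{\tau\ge t}w^{(\tau)}$. It is regular when the weights are fixed in advance; in [3], they are normalized using the last joining time.

## 6 Time-Aware Reward Schemes

### 6.1 Harmonic Discounting

A rule $\delta$ *follows* the discount curve $\lambda$ if $\delta(t,\dots,t)=\lambda(t)$ for every time and coalition size. Equivalently, parties who all join at time $t$ receive the fraction $\lambda(t)$ of their Shapley surplus. This fixes the cost of a common delay and leaves open the treatment of unequal delays.

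Let $H(z_1,\dots,z_k)\triangleq k/\sum_j z_j^{-1}$ be the harmonic mean, with $H=0$ if some $z_j=0$.

**Theorem 6.1 (Harmonic Bound).** *If a dual-fair rule $\delta$ follows $\lambda$, then for every $S$ with $|S|\ge2$,*
$$\min_{j\in S}\lambda_j\ \le\ \delta(\mathbf t_S)\ \le\ H\big((\lambda_j)_{j\in S}\big).$$
*Each of the two bounds is itself a fair rule that follows $\lambda$.*

The upper bound gives the **harmonic scheme**
$$r_i=v_i+\sum_{S\ni i,\ |S|\ge2}\frac{d_S}{\sum_{j\in S}1/\lambda_j}. \tag{4}$$

**Proposition 6.2.** *The harmonic scheme has the following properties.*

1. *Let $U_j$ be independent uniform variables on $[0,1]$, and let $P_i\triangleq\{j:U_j^{\lambda_j}<U_i^{\lambda_i}\}$. Then $r_i=v_i+\lambda_i\,\mathbb E[\sigma_i(P_i)]$, and $\sum_i r_i\le v_N$.*
2. *If $\sigma_i(C)>0$ for any $C\subseteq N\setminus\{i\}$, then $r_i$ is strictly decreasing in $t_i$.*
3. *On coverage valuations, it gives every party the largest reward possible under a dual-fair rule that follows $\lambda$.*
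4. *On dual valuations, its total reward is at least that of the minimum rule.*

Property 1 allows estimation by sampling permutations. Property 2 strengthens F8, because **a party gains from joining earlier even when all its partners join after it**. Under the minimum rule, such a party gains nothing. The hypothesis of Property 2 cannot be weakened, since (3) gives $r_i=v_i$ when all synergies of $i$ vanish.

Theorem 6.1 uses collaborations of every size. The next result bounds what a mediator could gain by limiting the size.

**Proposition 6.3 (Finitely Many Parties).** *Suppose that $\delta$ follows $\lambda$ and that (1) satisfies F2 and F7 in all collaborations with at most $n$ parties. If $2\le|S|\le n/2$, then*
$$\delta(\mathbf t_S)\le H\big((\lambda_j)_{j\in S}\big)+\frac{3|S|}{\lfloor n/|S|\rfloor}.$$

### 6.2 Discounting by Other Means

A rule is *size-neutral* if its value is unchanged when every time in the multiset is repeated the same number of times. All power means have this property.

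**Theorem 6.4.** *A discount rule is fair and size-neutral if and only if*
$$\delta(\mathbf t_S)=\mathbb E\Big[H\big((\Lambda_{t_j})_{j\in S}\big)\Big] \tag{5}$$
*for a random sequence $1=\Lambda_0\ge\Lambda_1\ge\dots\ge0$ such that $\mathbb E\Lambda_t$ is strictly decreasing in $t$.*

In words, **every fair mean is a mixture of harmonic means**. The minimum rule is the case where $\Lambda$ drops from $1$ to $0$ at a random deadline.

**Corollary 6.5.** *Fix any discount curve. The power-mean rule $\delta(\mathbf t_S)=\big(|S|^{-1}\sum_{j\in S}\lambda_j^{\,p}\big)^{1/p}$, with the usual limits at $p=0,\pm\infty$, is fair for $p\le-1$. It is not even dual-fair for $p>-1$.*

### 6.3 Discounting by the Average Joining Time

We now consider rules that depend only on $\bar t_S\triangleq|S|^{-1}\sum_{j\in S}t_j$.

**Theorem 6.6 (Hyperbolic Discounting).** *Let $\psi:\mathbb Q_{\ge0}\to\mathbb R$ satisfy $\psi(0)=1$, and let $\delta(\mathbf t_S)=\psi(\bar t_S)$. The following are equivalent:*

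1. *$\delta$ is fair.*
2. *$\delta$ is dual-fair.*
3. *There is a random variable $\Gamma\in[0,\infty]$ with $\mathbb P(0<\Gamma<\infty)>0$ such that*
$$\psi(z)=\mathbb E\Big[\frac1{1+\Gamma z}\Big]\qquad\text{for all rational }z>0 .$$

No continuity or other regularity of $\psi$ is assumed. Every admissible $\psi$ satisfies $\psi(z)\ge\psi(1)/z>0$ for $z\ge1$. This excludes $e^{-\gamma z}$, and also $(1+\gamma z)^{-\alpha}$ with $\alpha>1$, for every $\gamma>0$.

**Remark 6.7 (Dividing by the Joining Time).** Chen et al. show that dividing the Shapley value by $t_i+1$ violates F2 and F6. Taking $\Gamma=1$ repairs this idea: each member of a coalition $S$ with $|S|\ge2$ receives $d_S/\sum_{j\in S}(t_j+1)$ in place of $d_S/|S|$. This is the harmonic scheme for $\lambda(t)=1/(1+t)$.

## 7 Examples and Discussion

The values below are computed directly from (1).

**Substitutable Datasets.** Let $v=u_{\{1,2\}}+u_{\{2,3\}}-u_{\{1,2,3\}}$, so party 2 needs either party 1 or party 3. Party 3 is punctual and the others are late, with $(\lambda_1,\lambda_2,\lambda_3)=(1/8,1/8,1)$.

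| Rule | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| Minimum | 0.021 | 0.083 | 0.021 |
| Harmonic mean | 0.004 | 0.115 | 0.052 |
| Geometric mean | −0.021 | 0.156 | 0.093 |
| Arithmetic mean | −0.076 | 0.205 | 0.142 |

The minimum rule pays parties 1 and 3 equally, although party 3 supplied equivalent data earlier. The harmonic rule separates them, and the two larger means violate F1.

The threshold of Corollary 6.5 is already visible here. With $\varepsilon$ in place of $1/8$ and a power mean of order $p<0$,
$$r_1/\varepsilon\to\tfrac12-\tfrac13(3/2)^{-1/p}\qquad\text{as }\varepsilon\to0 .$$
This limit is negative exactly when $p>-1$.

The example also shows why the argument of [3, 14] does not cover the harmonic rule. The discounted value of $\{2,3\}$ is $2/9$, while that of $\{1,2,3\}$ is $2/9+1/8-3/17<2/9$.

**Large Collaborations.** Let $v=u_N$, and let the joining times be independent copies of an unbounded random time $T$. As $|N|\to\infty$, the total reward under the minimum rule tends to $0$ almost surely. Under the harmonic rule, it tends to $1/\mathbb E[1/\lambda(T)]$ by the strong law of large numbers. By Theorem 6.1, **a fair rule following $\lambda$ can retain a positive fraction of this value in the limit if and only if $\mathbb E[1/\lambda(T)]<\infty$**.

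## 8 Conclusion

We classified the regular reward schemes that satisfy the time-aware incentives of [3]. Charging a coalition for its slowest member is the harshest admissible choice, and the harmonic mean is the mildest. Charging it for its average joining time is possible only with mixtures of hyperbolic discounts. App. A discusses the scope of these results.

## References

[1] H. Aziz, Y. Guo and Z. Sun. Participation incentives in online cooperative games. arXiv:2502.19791, 2025.

[2] E. Calvo and J. C. Santos. Weighted weak semivalues. *Int. J. Game Theory*, 29:1–9, 2000.

[3] J. Chen, K. T. N. Pham, R. H. L. Sim, A. Verma, Z. Wu, C.-S. Foo and B. K. H. Low. Incentivizing time-aware fairness in data sharing. In *NeurIPS*, 2025. arXiv:2510.09240.

[4] J. Derks and H. Haller. Null players out? Linear values for games with variable supports. *Int. Game Theory Rev.*, 1:301–314, 1999.

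[5] P. Dubey, A. Neyman and R. J. Weber. Value theory without efficiency. *Math. Oper. Res.*, 6:122–128, 1981.

[6] Y. Ge, Y. Zhang, D. Zhao, Z. G. Tang, H. Fu and P. Lu. Incentives for early arrival in cooperative games. In *AAMAS*, 2024.

[7] A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. In *ICML*, 2019.

[8] G. Haeringer. A new weight scheme for the Shapley value. *Math. Social Sci.*, 52:88–98, 2006.

[9] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57:589–614, 1989.

[10] T. H. Hildebrandt and I. J. Schoenberg. On linear functional operations and the moment problem for a finite interval in one or several dimensions. *Ann. of Math.*, 34:317–328, 1933.

[11] E. Kalai and D. Samet. On weighted Shapley values. *Int. J. Game Theory*, 16:205–222, 1987.

[12] A. Kolesárová. Möbius fitting aggregation operators. *Kybernetika*, 38:259–273, 2002.

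[13] T. Lim. Stable allocations, unstable payment paths: The Shapley value and voluntary coalition formation. arXiv:2609.20421, 2026.

[14] C. Manuel and D. Martín. A monotonic weighted Shapley value. *Group Decis. Negot.*, 29:627–654, 2020.

[15] G. Owen. A note on the Shapley value. *Management Sci.*, 14:731–732, 1968.

[16] G. Owen. Multilinear extensions of games. *Management Sci.*, 18:64–79, 1972.

[17] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317, 1953.

[18] R. H. L. Sim, Y. Zhang, M. C. Chan and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. In *ICML*, 2020.

[19] P. D. Sozou. On hyperbolic discounting and uncertain hazard rates. *Proc. R. Soc. Lond. B*, 265:2015–2020, 1998.

## A Limitations

**Regularity.** R1–R3 are assumptions beyond F1–F8. We make no claim about schemes that violate them.

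**Meaning of Optimality.** The harmonic rule maximizes every discount factor. When some dividends are negative, it need not maximize every reward, as party 1 in Sec. 7 shows. Also, F6 ties the reward of a necessary latecomer to that of its necessary partners, so protecting the partners softens the penalty on the latecomer. A mediator who wants a stronger penalty can choose $p<-1$ in Corollary 6.5.

**Strategic Scope.** As in [3], the incentives concern a change in one party's joining time, with the participants and their data held fixed.

## B Proofs of Theorems

We begin with notation and four lemmas. Introduce one variable $x_t$ for each time $t\in\mathbb Z_{\ge0}$, and let $Q\triangleq[0,1]^{\mathbb Z_{\ge0}}$. A discount rule defines a linear functional $L$ on polynomials without constant or linear terms by
$$L(x_{t_1}\cdots x_{t_k})\triangleq\delta(t_1,\dots,t_k)/k\qquad(k\ge2).$$
A *Bernstein monomial* is a finite product of factors $x_t$ and $1-x_t$, with repetition allowed. Its *order* is the number of factors of the first kind. We use one classical result.

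**Moment Theorem** [10]. *If a linear functional on all real polynomials in $x_0,x_1,\dots$ is non-negative on every Bernstein monomial, including $1$, then it is integration against a finite non-negative Borel measure on $Q$.*

The cited result treats finitely many variables, and Kolmogorov's extension theorem gives this form. By the Stone–Weierstrass theorem, a finite signed measure on $Q$ is determined by its moments.

**Lemma B.1.** *For $C\subseteq N\setminus\{i\}$, let $B_C\triangleq\prod_{j\in C}x_{t_j}\prod_{j\in N\setminus(C+i)}(1-x_{t_j})$. The scheme (1) satisfies*
$$r_i=v_i+\sum_{\emptyset\ne C\subseteq N\setminus\{i\}}\sigma_i(C)\,L(x_{t_i}B_C).$$

*Proof.* Substitute $\sigma_i(C)=\sum_{\emptyset\ne A\subseteq C}d_{A+i}$ and use $\sum_{C\supseteq A}B_C=\prod_{j\in A}x_{t_j}$. ∎

**Lemma B.2.** *Suppose that (1) satisfies F2 and F7 in all collaborations with at most $n$ parties. Let $B$ be a Bernstein monomial of order at least $1$ with at most $n-1$ factors. Then $L(x_tB)\ge L(x_{t+1}B)\ge0$ for all $t$.*

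*Proof.* Create one party for each factor of $B$, with the corresponding time. Let $A\neq\emptyset$ be the set of parties for the factors of the first kind. Add a party $i$, and set
$$v_C=\max\{|C\setminus\{i\}|-1,\,0\}+\mathbf 1[C=A+i].$$
To check superadditivity, take disjoint non-empty $C,D$. If $C=\{i\}$, then $v_C=0$ and $v_{D+i}\ge v_D$, and likewise if $D=\{i\}$. Otherwise, merging $C$ and $D$ increases the total of the first term by $1$ and decreases that of the second by at most $1$. Being non-negative and superadditive, $v$ is also monotone.

Here $v_i=0$ and $\sigma_i(C)=\mathbf 1[C=A]$, so $r_i=L(x_{t_i}B)$ by Lemma B.1. Now apply F2 and F7. ∎

**Lemma B.3.** *If $\delta$ is dual-fair, there is a unique non-negative Borel measure $\mu$ on $Q\setminus\{0\}$ such that $L(P)=\int P\,d\mu$ for all $P$ in the domain of $L$. Moreover, suppose that $\delta(t,\dots,t)=c$ for all coalition sizes. Then the image under $x_t$ of $\mu$ restricted to $\{x_t>0\}$ is $c\,dz/z$ on $(0,1]$.*

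*Proof.* **Step 1: Positivity.** Write a Bernstein monomial of order at least $2$ as
$$B=x_t\prod_{a\in A}x_{t_a}\prod_{b\in D}(1-x_{t_b}),$$
where $A\ne\emptyset$ and $D$ are disjoint sets of parties. Add two parties $i,j$ with time $t$, and take the coverage valuation
$$v=\sum_{E\subseteq D,\ |E|\text{ even}}u_{(A\cup E)+i}+\sum_{E\subseteq D,\ |E|\text{ odd}}u_{(A\cup E)+j}.$$
For $C\subseteq A\cup D$,
$$v_{C+i}-v_{C+j}=\mathbf 1[A\subseteq C]\sum_{E\subseteq C\cap D}(-1)^{|E|}=\mathbf 1[C=A].$$
So F4 applies, and (1) gives
$$0<r_i-r_j=\sum_{E\subseteq D}(-1)^{|E|}L\Big(x_t\prod_{a\in A\cup E}x_{t_a}\Big)=L(B).$$

**Step 2: Constructing $\mu$.** Fix times $s,t$. By Step 1 and the Moment Theorem, the functional $P\mapsto L(x_sx_tP)$ is represented by a finite measure $\mu_{st}=\mu_{ts}$ on $Q$. Comparing moments gives $x_\tau^2\mu_{st}=x_sx_t\mu_{\tau\tau}$ for every $\tau$.

On the set of sequences whose first non-zero coordinate has index $\tau$, define $\mu\triangleq x_\tau^{-2}\mu_{\tau\tau}$. These sets partition $Q\setminus\{0\}$, and $\mu_{st}=x_sx_t\mu$ on each of them. Let $b_{st}\triangleq\mu_{st}(\{0\})\ge0$. Then $\mu$ represents $L$ on all monomials of degree at least $3$, and
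$$L(x_sx_t)=\int x_sx_t\,d\mu+b_{st}.$$

Suppose that $\delta(t,\dots,t)=c$ for all sizes. The image of $x_t^3\mu$ under $x_t$ has $k$-th moment $c/(k+3)$, so it equals $cz^2\,dz$. This proves the last claim of the lemma. Applied to $t=0$ and $c=1$, it gives $\int x_0\,d\mu=1$ and $b_{00}=\frac12-\int x_0^2\,d\mu=0$.

**Step 3: No mass at zero.** Take a party $i$ with time $t$, another $m$ parties with time $s$, and the supermodular valuation $v_C=\max\{|C|-1,0\}$. Here $\sigma_i(C)=1$ for all $C\ne\emptyset$. By Lemma B.1,
$$r_i=L\big(x_t[1-(1-x_s)^m]\big)=\int x_t[1-(1-x_s)^m]\,d\mu+m\,b_{st}.$$
By F7, this is at most its value at $t=0$. Hence $m\,b_{st}\le1+m\,b_{s0}$. Letting $m\to\infty$ gives $b_{st}\le b_{s0}$ for all $s,t$. Using this twice,
$$b_{st}\le b_{s0}=b_{0s}\le b_{00}=0 .$$
So $\mu$ represents $L$.

Finally, $L$ determines each finite measure $x_t^2\mu$, and the sets $\{x_t>0\}$ cover $Q\setminus\{0\}$. Thus $\mu$ is unique. ∎

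For the last lemma, let $U$ be uniform on $(0,1)$ and independent of a random sequence $1=\Lambda_0\ge\Lambda_1\ge\dots\ge0$. Put $X_t=U^{1/\Lambda_t}$, with $U^{\infty}=0$. Integrating over $U$ gives
$$|S|\;\mathbb E\Big[X_0^{-1}\prod_{j\in S}X_{t_j}\Big]=\mathbb E\Big[H\big((\Lambda_{t_j})_{j\in S}\big)\Big]. \tag{6}$$

**Lemma B.4.** *Suppose that $\delta$ is dual-fair and size-neutral, and that $\mu$ is carried by non-increasing sequences. Then $x_0\mu$ is the law of a sequence $(U^{1/\Lambda_t})_t$ as above. In particular, (5) holds.*

*Proof.* Since $x\neq0$ is non-increasing, $x_0>0$. By Lemma B.3, $x_0<1$ almost everywhere. Use the coordinates $Y=-\log x_0$ and $\Lambda_t=\log x_0/\log x_t$, with $\Lambda_t=0$ when $x_t=0$. The image of $\mu$ under $Y$ is Lebesgue measure on $(0,\infty)$.

For a positive integer $m$, let $T_m$ raise every coordinate of $x$ to the power $m$. It maps $(Y,\Lambda)$ to $(mY,\Lambda)$. Size-neutrality says that $L(P^m)=L(P)/m$ for every monomial $P$ of degree at least $2$. By uniqueness of the representing measure, the image of $\mu$ under $T_m$ is $\mu/m$.

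For a Borel set $A$ of sequences, let $f_A(y)\triangleq\mu(Y\le y,\ \Lambda\in A)\le y$. We have shown that $f_A(y/m)=f_A(y)/m$. Hence $f_A(y)=yf_A(1)$ for rational $y>0$, and by monotonicity for all $y>0$. So $\mu$ is the product of Lebesgue measure and the probability measure $A\mapsto f_A(1)$. Under $x_0\mu=e^{-Y}\mu$, the variable $U=e^{-Y}$ is uniform and independent of $\Lambda$. Equation (6) now gives (5). ∎

### B.1 Proof of Proposition 5.1

The map $c\mapsto r_i(N,cu_S,\mathbf t)$ on $[0,\infty)$ is additive by R1 and non-negative by F1, so it is linear. It vanishes for $i\notin S$ by F5. For $i\in S$, R2 lets us take $N=S$.

If $S=\{i\}$, the reward in $u_S$ is at least $1$ by F2, and at most $1$ by F7 and R3. If $|S|\ge2$, F6 gives all members of $S$ a common reward $a(S,\mathbf t)$.

Let $A\neq\emptyset$, and let $i,j\notin A$ be distinct parties with $t_i=t_j$. Applying F3 to $u_{A+i}+u_{A+j}$ gives $a(A+i,\mathbf t)=a(A+j,\mathbf t)$. Replacing members one at a time by new parties shows that $a$ depends only on $\mathbf t_S$. Put $\delta(\mathbf t_S)\triangleq|S|\,a(S,\mathbf t)$. By R3, $\delta(0,\dots,0)=1$.

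For a general $v$, apply R1 to
$$v+\sum_{d_S<0}|d_S|u_S=\sum_{d_S>0}d_Su_S$$
to obtain (1). If $v$ is a dual valuation, so is every valuation used here. The rewards in $u_S$ determine $\delta$, so it is unique. ∎

### B.2 Proof of Theorem 5.2

**Necessity.** Let $\delta$ be fair, and take $\mu$ from Lemma B.3. By Lemma B.2, the finite signed measure $(x_t-x_{t+1})x_{t+1}\,\mu$ has a non-negative integral against every Bernstein monomial. By the Moment Theorem and determination by moments, it is a non-negative measure. Its density is negative on $\{x_{t+1}>x_t\}$, so this set is $\mu$-null.

Thus $\mu$ is carried by non-increasing sequences, on which $x_0>0$. By Lemma B.3, $x_0\mu$ is a probability measure under which $x_0$ is uniform. A sequence $X$ with this law satisfies (2).

Applying F8 to $u_{\{i,j\}}$ with $t_j=0$ and $t_i=t+1$ gives
$$0<\delta(0,t)-\delta(0,t+1)=2\,\mathbb E[X_t-X_{t+1}].$$
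So $\mathbb P(X_t>X_{t+1})>0$. Any law satisfying (2), divided by $x_0$, represents $L$ and therefore equals $\mu$. This proves uniqueness.

**Sufficiency.** Equation (2) says that $L(P)=\mathbb E[P(X)/X_0]$, so Lemma B.1 gives (3). We check each incentive.

- **F1 and F2.** The quantity inside the expectation in (3) is non-negative.

- **F3 and F4.** Let $t_i=t_j=t$. Put $W=X_t/X_0\in[0,1]$ and $R'=R\setminus\{i,j\}$. Given $X$ and $R'$, the mean of $\sigma_i(R\setminus\{i\})$ is
$$(1-X_t)(v_{R'+i}-v_{R'})+X_t(v_{R'+i+j}-v_{R'+j})-v_i .$$
Subtracting the corresponding expression for $j$ gives
$$r_i-r_j=(1-\mathbb EW)(v_i-v_j)+\mathbb E\big[W(v_{R'+i}-v_{R'+j})\big].$$
This proves F3. Under the hypothesis of F4, both terms are non-negative. Let $\tau$ be the largest joining time. The event $\{X_\tau>0,\ X_0<1\}$ has positive probability. On it, $W>0$ and every value of $R'$ has positive conditional probability. So the second term is positive.

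- **F5.** A useless party has $v_i=0$ and $\sigma_i\equiv0$.

- **F6.** Under its hypothesis, $d_S=0$ unless $\{i,j\}\subseteq S$. So (1) gives $r_i=r_j$.

- **F7.** By Lemma B.1,
$$r_i'-r_i=\sum_{C\subseteq N\setminus\{i\}}\sigma_i(C)\;\mathbb E\Big[\frac{X_{t_i'}-X_{t_i}}{X_0}\,B_C(X)\Big], \tag{7}$$
and every term is non-negative.

- **F8.** Let $C\subseteq\{j:t_j<t_i\}$ satisfy $\sigma_i(C)>0$. The event $\{X_{t_i-1}>X_{t_i},\ X_0<1\}$ has positive probability. On it, $X_{t_i'}>X_{t_i}$, all coordinates are below $1$, and $X_{t_j}\ge X_{t_i-1}>0$ for $j\in C$. So the term of $C$ in (7) is positive. ∎

### B.3 Proof of Theorem 6.1

**Lower Bound.** Applying F7 to $u_S$ shows that $\delta$ is non-increasing in each time. Raising every time to $\max_{j\in S}t_j$ gives $\delta(\mathbf t_S)\ge\min_{j\in S}\lambda_j$.

**Upper Bound.** By Lemma B.3, for every real $\alpha>0$,
$$\int x_t^\alpha\,d\mu=\lambda(t)\int_0^1z^{\alpha-1}\,dz=\frac{\lambda(t)}\alpha .$$
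Let $h\triangleq1/\sum_{j\in S}\lambda_j^{-1}$ and $\theta_j\triangleq h/\lambda_j$, so that $\sum_j\theta_j=1$. The weighted AM–GM inequality gives
$$\prod_{j\in S}z_j\le\sum_{j\in S}\theta_j\,z_j^{1/\theta_j}\qquad(z_j\ge0). \tag{8}$$
Taking $z_j=x_{t_j}$ and integrating against $\mu$,
$$\frac{\delta(\mathbf t_S)}{|S|}\le\sum_{j\in S}\theta_j^2\lambda_j=h .$$

**Attainment.** Use (6). The choice $\Lambda_t=\lambda(t)$ gives the harmonic rule. The choice $\Lambda_t=\mathbf 1[V<\lambda(t)]$, with $V$ uniform on $(0,1)$, gives the minimum rule. In both cases $\mathbb P(X_t>X_{t+1})>0$, because $\lambda$ is strictly decreasing. Theorem 5.2 shows that both rules are fair. ∎

### B.4 Proof of Proposition 6.2

**Property 1.** The variable $U_j^{\lambda_j}$ has distribution function $z^{1/\lambda_j}$. So $i$ has the largest such variable in $S\ni i$ with probability $\lambda_i^{-1}/\sum_{j\in S}\lambda_j^{-1}$. Let $y_i\triangleq\mathbb E[\sigma_i(P_i)]\ge0$. Expanding $\sigma_i$ in dividends and comparing with (4) gives $r_i=v_i+\lambda_iy_i$. Telescoping along the random order gives $\sum_iy_i=v_N-\sum_iv_i$. Since $\lambda_i\le1$, we get $\sum_ir_i\le v_N$.

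**Property 2.** The sequence $X_t=U^{1/\lambda(t)}$ is strictly decreasing and lies in $(0,1)$. So every expectation in (7) is positive.

**Property 3.** This follows from (1), Theorem 6.1 and $d_S\ge0$.

**Property 4.** By supermodularity and telescoping, for every $C\subseteq N$,
$$\sum_{i\in C}y_i\ge\mathbb E\sum_{i\in C}\sigma_i(P_i\cap C)=v_C-\sum_{i\in C}v_i=\sum_{S\subseteq C,\ |S|\ge2}d_S .$$
Apply this to $C=\{i:\lambda_i>z\}$ and integrate over $z\in[0,1]$. The result is $\sum_i\lambda_iy_i\ge\sum_{|S|\ge2}d_S\min_{j\in S}\lambda_j$, which is the claim. ∎

### B.5 Proof of Proposition 6.3

Let $k=|S|$, $m=\lfloor n/k\rfloor\ge2$ and $x^S=\prod_{j\in S}x_{t_j}$. Define $h$ and $\theta_j$ as in App. B.3. Form a set $G$ with one group of $m$ parties for each $j\in S$, where group $j$ has time $t_j$.

For $R\subseteq G$, let $K_j(R)$ count its members in group $j$, and let $\pi(R)\triangleq\prod_j(K_j(R)/m)$. Note that $\pi(R)=0$ when $|R|\le1$. For $|R|\ge2$, Lemma B.2 gives
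$$q_R\triangleq L\Big(\prod_{g\in R}x_{t_g}\prod_{g\in G\setminus R}(1-x_{t_g})\Big)\ge0 .$$
The polynomial inside $L$ is the probability of $R$ under independent inclusion. Applying $L$ to the corresponding binomial identities gives, for $2\le\ell\le m$,
$$\sum_Rq_R\,\pi(R)=L(x^S),\qquad\sum_{R:\,K_j=1}q_R\,\pi(R)=L\big(x^S(1-x_{t_j})^{m-1}\big),$$
$$\sum_{R:\,K_j=\ell}q_R=\lambda_j\binom m\ell\int_0^1z^{\ell-1}(1-z)^{m-\ell}\,dz=\frac{\lambda_j}\ell .$$
We split the first sum according to whether some $K_j$ equals $1$.

**Sets with all $K_j\ge2$.** By (8), their contribution is at most
$$\sum_{j\in S}\theta_j\lambda_j\cdot\frac1m\sum_{\ell=2}^m\Big(\frac\ell m\Big)^{1/\theta_j-1}\le\sum_{j\in S}h\Big(\theta_j+\frac1m\Big)\le h+\frac1m .$$
The first inequality compares a Riemann sum of an increasing function with its integral. The second uses $kh\le1$.

**Sets with $K_j=1$.** For a fixed $j$, their contribution is
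$$\begin{aligned}
L\big(x^S(1-x_{t_j})^{m-1}\big)&\le L\big(x_0^{k-1}x_{t_j}(1-x_{t_j})^{m-1}\big)\\
&\le\tfrac1m\,L\big(x_0^{k-1}[1-(1-x_{t_j})^m]\big)\\
&\le\tfrac1m\,L\big(x_0^{k-1}[1-(1-x_0)^m]\big)\\
&\le\tfrac1m\int_0^1z^{k-2}\,dz=\frac1{m(k-1)}.
\end{aligned}$$
The first and third differences telescope into terms $L((x_0-x_t)B)$ with $B$ of order at least $1$. The second difference is $L$ applied to a non-negative combination of Bernstein monomials of order at least $2$. All degrees are at most $k+m-1\le n$, so Lemma B.2 applies.

Summing over $j$ bounds these contributions by $2/m$. Hence $\delta(\mathbf t_S)=kL(x^S)\le kh+3k/m$. ∎

### B.6 Proofs of Theorem 6.4 and Corollary 6.5

For $X_t=U^{1/\Lambda_t}$, the condition $\mathbb P(X_t>X_{t+1})>0$ is equivalent to $\mathbb E\Lambda_t>\mathbb E\Lambda_{t+1}$. A rule of the form (5) is size-neutral, and it is fair by (6) and Theorem 5.2. Conversely, let $\delta$ be fair and size-neutral. By Theorem 5.2, $\mu$ is carried by non-increasing sequences and $\mathbb P(X_t>X_{t+1})>0$. Lemma B.4 then gives (5). This proves Theorem 6.4.

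We turn to Corollary 6.5. For $p>-1$, the power mean of unequal positive numbers exceeds their harmonic mean. So the rule is not dual-fair, by Theorem 6.1. The same theorem shows that it is fair for $p=-1$ and $p=-\infty$.

For $-\infty<p<-1$, let $\alpha=-1/p\in(0,1)$ and $\Theta\sim\mathrm{Beta}(\alpha,1-\alpha)$. Euler's integral for the hypergeometric function gives
$$\mathbb E\Big[\frac1{1-\Theta+\Theta z}\Big]={}_2F_1(1,\alpha;1;1-z)=z^{-\alpha}\qquad(z\ge1).$$
Take $\Lambda_t=1/(1-\Theta+\Theta\lambda(t)^p)$, which starts at $1$ and is strictly decreasing. With $z=|S|^{-1}\sum_{j\in S}\lambda_j^{\,p}$, the right side of (5) equals $z^{1/p}$. So the rule is fair by Theorem 6.4. ∎

### B.7 Proof of Theorem 6.6

**(1) ⇒ (2).** This holds by definition.

**(3) ⇒ (1).** Take $\Lambda_t=1/(1+\Gamma t)$, with $\infty\cdot0=0$. Then $H((\Lambda_{t_j})_{j\in S})=1/(1+\Gamma\bar t_S)$, and $\mathbb E\Lambda_t$ is strictly decreasing. Apply Theorem 6.4.

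**(2) ⇒ (3).** Take $\mu$ from Lemma B.3. The value of $L$ on a monomial depends only on its degree and on the sum of its time indices. If two quadratic monomials $P,P'$ have the same index sum, then
$$\int(P-P')^2\,d\mu=L(P^2)-2L(PP')+L(P'^2)=0 .$$
Hence, $\mu$-almost everywhere and for all $t$,
$$x_t^2=x_0x_{2t}\qquad\text{and}\qquad x_0x_{t+1}=x_1x_t .$$
Since $x\ne0$, the first identity forces $x_0>0$. The second then gives $x_t=x_0\rho^t$ with $\rho=x_1/x_0$. As all $x_t\le1$, we have $\rho\le1$. So $\mu$ is carried by non-increasing sequences.

The rule $\psi(\bar t_S)$ is size-neutral, so Lemma B.4 applies. In its coordinates,
$$\frac1{\Lambda_t}=\frac{\log x_t}{\log x_0}=1+\Gamma t,\qquad\Gamma\triangleq\frac{\log\rho}{\log x_0}\in[0,\infty].$$
Thus (5) reads $\psi(\bar t_S)=\mathbb E[1/(1+\Gamma\bar t_S)]$. Every positive rational is the average of at least two non-negative integers, so the formula in (3) follows.

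Finally, F8 applied to $u_{\{i,j\}}$ with $t_j=0$, $t_i=2$ and $t_i'=1$ gives $\psi(1/2)>\psi(1)$. This requires $\mathbb P(0<\Gamma<\infty)>0$. ∎
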